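# Breaking Bounded-Context Watermarks with Arbitrary Decoders, Detectors and Key Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks that steal an LLM watermark are usually answered with a new sampler, a new detector, a pool of rotating keys or added noise. Reynolds et al. [1] broke the inverse transform watermark using prompts that make the model choose between two tokens, and suggested key rotation and randomised generation as remedies. We prove that such prompts, idealised as exact two-token choices, defeat all of these remedies together. We give one polynomial-time attack on every watermark whose decoder reads a bounded context and one of polynomially many keys. The decoder and the detector are otherwise arbitrary and unknown to the attacker. After its queries, the attacker can watermark the output of any language model with enough entropy. Each forgery is accepted with overwhelming probability, provided that the detector misses genuine $n$-token texts with probability $\exp(-n^{\Omega(1)})$. This condition is sharp for attackers that do not know the scheme. For deterministic context-free decoders with $K$ keys and $V$ tokens, we show that the worst-case query complexity is $\widetilde\Theta(KV^2)$.

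## 1 Introduction

A watermark lets the provider of a large language model (LLM) recognise its own output. The provider correlates token choices with a secret key, and a detector holding the key tests for the correlation [2, 3, 4, 5]. A positive test is useful evidence only if outsiders cannot produce one. An outsider who can do so is able to *spoof* the watermark and attribute arbitrary content to the provider.

Many individual schemes have been spoofed [6, 7, 8, 9]. Reynolds et al. [1] attacked the distortion-free inverse transform sampling (ITS) scheme of Kuditipudi et al. [2]. A forced choice between two tokens reveals their order in the secret permutation of ITS, so sorting recovers that permutation in $O(V\log V)$ queries.

Such an attack leaves the designer several ways out. Another decoder need not rank tokens consistently, and its key may be impossible to recover. The provider can draw a hidden key from a pool for each response [2, 10], or add noise and pair the keys so that their biases cancel [11]. The detector can look for traces of forgery [10, 12]. It has been unclear whether some combination of these measures is secure.

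We show that, for bounded contexts and polynomial key pools, no combination protects a strongly detectable watermark. The attacker does not need to recover the key or understand the detector. It suffices to imitate how one key in the pool resolves two-token choices.

**Overview of Paper.** Every next-token distribution is a mixture of point masses and uniform distributions on pairs. A table of the decoder's answers on pairs therefore lets the attacker generate text distributed exactly as a genuine response to some model, and a reliable detector must accept such text. The difficulty is to learn the table of one key when every response uses a hidden random key and fresh noise. Our contributions are as follows.

- We give a universal polynomial-time spoofing attack (Theorem 4.1). It needs no token probabilities, no detector access and no separation between the keys.
- For deterministic decoders with context length $h$, we reduce the cost to $\widetilde O(KV^{h+2})$ queries (Theorem 4.4). For single-key schemes that treat token labels symmetrically, at most $V/2$ queries give an exact simulation (Theorem 4.3).
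- We prove two unconditional lower bounds. The cost $KV^2$ is necessary for $h=0$ (Theorem 5.1), and the reliability condition of the universal attack cannot be relaxed to $\exp(-n^{o(1)})$ (Theorem 5.2).

## 2 Related Work

**LLM Watermark.** Our class contains soft green lists [3], Gumbel-max sampling [4], both decoders of [2] with their random shifts, and tournament sampling without repeated-context masking [5]. It also contains two recent defences. Aremu et al. [10] rotate keys and accept a text only if exactly one key fires; their guarantee assumes that the attacker cannot sort responses by key. ZK-Bind [11] combines an antithetic key pool with decoding noise. Cryptographic constructions [13, 14, 15] use growing contexts or superpolynomially many seeds and lie outside our class.

**LLM Watermark Stealing.** Existing recovery attacks target particular constructions, such as green lists [6, 8], ITS [1] and table-based tournament sampling [16]. Distillation [7] and reinforcement learning [17] apply more widely, with success established experimentally. Piggyback spoofing [9] edits an existing watermarked text. We know of no earlier spoofing guarantee for arbitrary decoders and detectors. We take two-token prompts from Chen et al. [8] and Reynolds et al. [1]. Drawing two candidates and keeping one is a single round of tournament sampling [5].

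**Learning Mixtures.** Our learning problem is an instance of a reward-mixing decision process. Kwon et al. [18] give a bound exponential in $\min(K,n)$ for learning a near-optimal policy in such a process, together with a superpolynomial lower bound by moment matching. We obtain polynomial time by asking only for a coarse copy of one component. Our fingerprints follow the halving idea of partial identification [19]. High moments and filters are standard tools for clustering [20, 21], but here the learner must also find the queries on which the components differ. The update used in that search has the form of the Baum–Eagon update [22].

## 3 Preliminary

The vocabulary has $V\ge2$ tokens in a fixed order, and texts have length $n$. A *model* $p$ assigns a next-token distribution $p_t=p(\cdot\mid y_{<t})$ to each prefix. We measure its entropy along $y$ by
$$G_p(y)=\sum_{t=1}^nG_t,\qquad G_t=1-\sum_vp_t(v)^2 .$$
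A probability is *negligible* if it is $n^{-\omega(1)}$. We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$.

### 3.1 Watermark Generation and Interaction Protocol

A *$(K,h)$-scheme* runs as follows.

1. **Key.** The provider draws a secret $\xi$ once. Its size and distribution are arbitrary.
2. **Rotation.** For each response, the provider draws a hidden uniform *seed* $z\in[K]$, such as a key index or a shift.
3. **Generation.** It outputs $y_t=\Gamma(\xi,z,t,w_t,p_t)$, where $w_t$ consists of the previous $\min(h,t-1)$ tokens.

The decoder $\Gamma$ may use fresh coins at every step. We require only that its output lie in the support of $p_t$. The scheme is *distortion-free* if, averaged over the key, one response has law $p$.

### 3.2 Watermark Detection

The detector is an arbitrary function of $(\xi,y)$, with any coins included in $\xi$. It sees neither the prompt nor a log of earlier responses.

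A model is *binary* if each of its next-token distributions is a point mass or is uniform on two tokens. A scheme is *$(H,\beta)$-reliable* if, for every binary model $p$, a response $y$ satisfies
$$\Pr[\,p(y)\le2^{-H}\text{ and }y\text{ is rejected}\,]\le\beta .$$
The probability includes the key. This is the completeness notion of [13], restricted to binary models. Detectors that add independent per-token scores, as in [2], typically have $\beta=\exp(-\Omega(n))$ when $H=\Omega(n)$.

### 3.3 Attacker Model

**Attacker's Objective.** The attacker first queries the provider. It then loses access and receives a *target* model $q$, chosen independently of the key. It must produce accepted text from $q$.

**Attacker's Capabilities.** The attacker knows the vocabulary and $n,K,h$, and sees only generated tokens. A *cell* $c=(t,w,\{a,b\})$ consists of a position, a context and two tokens $a<b$. The set $\mathcal C_t$ of cells at position $t$ has size at most $E=V^{h+2}$. A *menu* is a set of cells whose positions are pairwise more than $h$ apart.

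To query a menu, the attacker prompts the model to write each context, choose uniformly from each pair, and write fixed tokens elsewhere. The answer $Y(c)$ is $+1$ if $a$ is chosen and $-1$ otherwise. We assume that these prompts are followed exactly. This is the idealised interface of [1], extended to several choices in one response.

A *table* is a map from cells to $[-1,1]$. For a fixed key, let $m_z(c)=\mathbb E[Y(c)\mid z]$. Given $z$, the answers to a menu are independent, because their contexts are forced. For a function $f$ on cells and a set $J$ of positions, put
$$\|f\|_J^2=\sum_{t\in J}\max_{c\in\mathcal C_t}f(c)^2,\qquad\|f\|=\|f\|_{[n]}.$$
A table $\hat m$ is *$L$-accurate* if $\|\hat m-m_z\|^2\le L$ for some seed $z$.

## 4 Methodology: Breaking Bounded-Context Watermarks

Fix a rate $\theta\in(0,1/2]$. The attacker turns a table into text as follows.

> **Algorithm 1: Spoof the target $q$ with a table $m$.** For $t=1,\dots,n$:
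>
> 1. Draw two independent tokens from $q_t$. If they are equal, output that token.
> 2. Otherwise call them $a<b$, and let $c=(t,w_t,\{a,b\})$. Output $a$ with probability $(1+\theta m(c))/2$, and $b$ otherwise.

We compare its output with the provider's response to a random binary model $q^\theta$. To build $q^\theta$, draw two independent tokens from $q_t$ at every prefix. If they differ, then with probability $\theta$ use the uniform distribution on them. In all other cases use the point mass on the first.

Let $\Pr_{\rm gen}$ be the law of $(\xi,y)$ when $y$ is a genuine response to $q^\theta$. Let $\Pr_{\rm spoof}$ be its law when $y$ is the attacker's output.

**Theorem 4.1 (Universal spoofing).** *Fix $h\ge0$, $C\ge1$ and $\varepsilon\in(0,1)$. There is a $\mathrm{poly}(n)$-time attacker with the following guarantee against every $(K,h)$-scheme with $K,V\le n^C$. For every target $q$, every $\theta\in(0,1/2]$ and every event $A$ concerning $(\xi,y)$,*
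$$\Pr_{\rm spoof}[A]\le\exp(n^\varepsilon)\sqrt{\Pr_{\rm gen}[A]}+n^{-\omega(1)}.$$
*In particular, if the scheme is $(H,\exp(-4n^\varepsilon))$-reliable with $H\ge4n^\varepsilon$, then*
$$\Pr_{\rm spoof}[\,G_q(y)\ge4H/\theta\text{ and }y\text{ is rejected}\,]=n^{-\omega(1)}.$$

The next lemma reduces spoofing to learning an accurate table. Its proof is in Appendix A.

**Lemma 4.2.**

*(a) Suppose that, for every key, the attacker obtains an $L$-accurate table with probability at least $1-\delta$ and then runs Algorithm 1. Then every event $A$ satisfies*
$$\Pr_{\rm spoof}[A]\le\delta+\sqrt{Ke^{L/2}\Pr_{\rm gen}[A]}.$$

*(b) If the scheme is $(H,\beta)$-reliable, then*
$$\Pr_{\rm gen}[\,G_q(y)\ge4H/\theta\text{ and }y\text{ is rejected}\,]\le\beta+e^{-H}.$$

**Threat Models.** We treat three providers in order of difficulty: one with a single seed, one that rotates keys, and one that both rotates keys and randomises its decoder.

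### 4.1 Single seed, arbitrary decoder

Splitting positions by their residue modulo $h+1$ covers all cells with $(h+1)E$ menus. If $K=1$ and the decoder is deterministic, these queries reveal the table, and $\Pr_{\rm spoof}=\Pr_{\rm gen}$ by Lemma A.1. For a randomised decoder, the attacker repeats the queries and averages.

Symmetry lowers the cost. Call a $(1,0)$-scheme *label-blind* if it has the following form.

- The key is $(\xi',\pi_1,\dots,\pi_n)$, where the $\pi_t$ are independent uniform permutations of the vocabulary, independent of $\xi'$.
- At step $t$, an arbitrary rule depending on $(\xi',t)$ acts on $p_t$ relabelled by $\pi_t$, and the selected label is mapped back.
- The detector depends only on $\xi'$ and the labels $\pi_t(y_t)$.

Gumbel-max sampling and ITS have this form when positions have independent keys and detection is aligned.

**Theorem 4.3.** *Against any label-blind scheme, $N\le V/2$ non-adaptive queries suffice for the following. For every target $q$, the attacker generates $y$ such that $(\xi',y,(\pi_t(y_t))_t)$ has exactly the same law as for a genuine response to $q^{N/V}$. Moreover, $y$ has law $q$.*

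The attack plays one round of disjoint matches and then favours the winners. The details are in Appendix B.

### 4.2 Rotating keys, deterministic decoder

Answers from different seeds cannot simply be pooled. We reserve a few cells as a fingerprint and keep only the responses that match it. Let $r=\lceil\log_2(2K/\delta)\rceil$.

> **Algorithm 2: Isolate a deterministic seed.** Start with an empty menu $F$, whose cells will carry prescribed signs. Repeat at most $r$ times:
>
> 1. Cover the cells more than $h$ positions from $F$ by $(h+1)E$ menus.
> 2. Query each of them, joined with $F$, $\lceil K\ln(2r(h+1)E/\delta)\rceil$ times. Keep the responses that match the signs on $F$.
> 3. If some cell shows both signs among kept responses, add one such cell to $F$ with a uniformly random sign. Otherwise return the observed signs on the covered cells, and $0$ elsewhere.

**Theorem 4.4.** *For a deterministic decoder and any key, Algorithm 2 returns a $(2h+1)r$-accurate table with probability at least $1-\delta$. For fixed $h$ it makes $\widetilde O(KV^{h+2})$ queries.*

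The proof is in Appendix B. Here the factor $Ke^{L/2}$ in Lemma 4.2 is only polynomial in $K/\delta$.

### 4.3 Rotating keys, randomised decoder

With noise, a single answer no longer rules out a seed. The differences between seeds may cancel in low-order moments. They may also be confined to one of the $E$ cells at each position, so that a random menu misses them. The following lemma finds both a menu and a linear statistic that expose them. Its proof is in Appendix C.

**Lemma 4.5 (Separation).** *Fix $C\ge1$ and $\eta\in(0,1)$. There are a constant $B$ and a $\mathrm{poly}(n)$-time algorithm with the following property.*

*Let $J\subseteq[n]$ consist of positions more than $h$ apart, each with at most $n^C$ cells. Let $\mu_1,\dots,\mu_k$ be tables on $J$ with probability weights $\omega_\alpha$, where $k\le n^C$. On querying a menu $M$ on $J$, the algorithm receives $X\in[-1,1]^M$. This vector is generated by drawing a hidden $\alpha\sim\omega$ and then independent coordinates with means $\mu_\alpha(c)$.*

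*The algorithm outputs a list of pairs $(M,u)$, where $u\in\mathbb R^M$ is a unit vector. If $\sum_\alpha\omega_\alpha\|\mu_\alpha\|_J^2\ge n^{2\eta}$, then, except with negligible probability, some listed pair and some $\alpha$ with $\omega_\alpha\ge n^{-B}$ satisfy $|\langle u,\mu_\alpha\rangle|\ge n^{\eta/8}$.*

The fingerprint now consists of *tests* $(M_j,u_j,\tau_j)$. The *violation* of a response or table $x$ is
$$\mathrm{viol}(x)=\max_j\,(\tau_j-\langle u_j,x\rangle)_+,$$
and is $0$ when there are no tests. Put $s=\ln n$, $r=\lceil s^2\rceil$, $\eta=\varepsilon/3$ and $\lambda_i=4is^2$. Enlarge $C$ so that $K^2,E\le n^C$.

> **Algorithm 3: Isolate a randomised seed.** Tag each position independently with probability $1/2$. Assign each tagged position whose $h$ predecessors are untagged to a uniformly random block among $J_1,\dots,J_r$. For $i=1,\dots,r$:
>
> 1. In this round, join every query with the existing test menus. *Keep* a response $Y$ with probability $\exp(-(\mathrm{viol}(Y)-\lambda_i)_+)$.
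> 2. Run Lemma 4.5 on $J_i$, using $X=(Y-Y')/2$ for independent kept responses $Y,Y'$.
> 3. For each listed $(M,u)$, draw $\lceil n^{B+1}\rceil$ fresh pairs of kept responses to $M$.
> 4. Suppose some pair, suitably ordered, has $\langle u,Y-Y'\rangle\ge s^5$. By a fair coin, add either $(M,u,\langle u,Y\rangle)$ or $(M,-u,-\langle u,Y'\rangle)$ as a test, and go to the next round.
> 5. Otherwise, query each cell $c$ separately. Omit the test cells within distance $h$ of $c$, counting their answers as $0$. Estimate the mean of $Y(c)$ among kept responses to within $1/n$, and return these estimates.

**Theorem 4.6.** *Fix $h$, $C$ and $\varepsilon$ as in Theorem 4.1. For every $(K,h)$-scheme with $K,V\le n^C$ and every key, Algorithm 3 returns an $n^\varepsilon$-accurate table in polynomial time, except with negligible probability.*

The proof is in Appendix D.

## 5 Theoretical Evaluation

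We consider three questions. **(Q1)** Does the spoofed text pass detection while following the target? **(Q2)** How many queries are necessary? **(Q3)** Can a faint watermark escape? Both lower bounds allow the attacker unbounded computation and arbitrary models as queries. They are proved in Appendix E.

**(Q1) Spoofed text passes reliable tests.** Theorem 4.1 follows from Theorem 4.6 and Lemma 4.2. For its first claim, $\sqrt{K\exp(n^\varepsilon/2)}\le\exp(n^\varepsilon)$ for large $n$. For its second, Lemma 4.2(b) bounds the genuine probability by $2\exp(-4n^\varepsilon)$.

The event $A$ may depend on the whole key and need not be efficiently decidable. It may say that several keys fire [10], or that a test for spoofing artefacts raises an alarm [12]. Any such test that flags genuine responses to $q^\theta$ with probability at most $\exp(-4n^\varepsilon)$ flags forgeries with negligible probability.

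The output stays close to the target. At every prefix, each token has between $1-\theta$ and $1+\theta$ times its probability under $q$, by equation (1) below. One table serves any number of targets without further queries.

**(Q2) Quadratically many queries are necessary.** Sorting cannot give a universal $O(V\log V)$-query attack, even for $K=1$.

**Theorem 5.1.** *There are constants $c,C_0>0$ such that the following holds whenever $3\mid n$ and $\min(n,V^2)\ge C_0\ln(2K)$. Some distortion-free $(K,0)$-scheme with a deterministic decoder has these properties.*

1. *It is $(n/50,e^{-cn})$-reliable and accepts any fixed text with probability at most $e^{-cn}$.*
2. *For a suitable random target with $G_q\equiv n/6$, every attacker making at most $cKV^2$ queries outputs an accepted text in the support of $q$ with probability at most $1/10$.*

These targets meet the entropy condition of Lemma 4.2 with $\theta=1/2$. Thus Theorem 4.4 is optimal up to logarithmic factors for $h=0$. For deterministic decoders, rotation among $K$ keys raises the worst-case cost by a factor of only about $K$.

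**(Q3) The reliability threshold is sharp.**

**Theorem 5.2.** *There is a constant $c>0$ such that the following holds. Let $n$ and $\ell=\ell(n)$ be powers of two with $\ln^2n\le\ell\le n^{o(1)}$. Fix an attacker that makes polynomially many queries and is not told the scheme. For large $n$, some distortion-free $(K,0)$-scheme with $K\le V=n$ has these properties.*

1. *It is $(n/50,e^{-c\ell})$-reliable and accepts any fixed text with probability at most $e^{-c\ell}$.*
2. *For some target with $G_q\equiv n/2$, the attacker outputs an accepted text in the support of $q$ with negligible probability.*

This scheme uses both rotation and noise. By Sections 4.1 and 4.2, neither would suffice alone.

## 6 Conclusion and Future Work

With a bounded context and a polynomial key pool, strong detectability implies that a watermark can be spoofed, whatever its decoder and detector. The result is asymptotic: its polynomial has large degree, and we claim no practical attack on a deployed system. It assumes exact two-token prompts and a detector that judges one text at a time. Since our forgeries imitate one seed, a test across many texts could notice them. Natural next steps are (i) tolerating imperfect prompts, (ii) finding the optimal exponent for randomised decoders, and (iii) extending Theorem 5.2 to efficient attackers that know the scheme.

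## Appendix A: From Tables to Forgeries

Let $Q_m$ be the output law of Algorithm 1. At a fixed prefix, write $m(a,b)=-m(b,a)=m(t,w_t,\{a,b\})$ for $a<b$. Then
$$Q_m(v\mid y_{<t})=q_t(v)\Big(1+\theta\sum_{v'\ne v}q_t(v')\,m(v,v')\Big).\tag{1}$$

**Lemma A.1.** *Given $\xi$ and $z$, a genuine response to $q^\theta$ has law $Q_{m_z}$.*

*Proof.* Condition on the prefix and on the unordered pair drawn there. If its tokens coincide, both procedures output that token. Otherwise, the genuine response is the smaller token with probability
$$\frac{1-\theta}2+\theta\,\frac{1+m_z(c)}2=\frac{1+\theta m_z(c)}2.\qquad\square$$

**Lemma A.2.** *For tables $m,m'$, we have $\sum_yQ_m(y)^2/Q_{m'}(y)\le\exp(\|m-m'\|^2/2)$, where the sum is over the support of $q$.*

*Proof.* Let $\Delta_t=\max_{c\in\mathcal C_t}|m(c)-m'(c)|$. By (1), at every prefix,
$$\sum_v\frac{Q_m(v\mid y_{<t})^2}{Q_{m'}(v\mid y_{<t})}\le1+\sum_v\frac{(\theta q_t(v)\Delta_t)^2}{(1-\theta)q_t(v)}\le\exp(\Delta_t^2/2).$$
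Sum over $y_n,y_{n-1},\dots,y_1$ in turn. $\square$

*Proof of Lemma 4.2.* (a) Fix $\xi$ and let $A_\xi=\{y:(\xi,y)\in A\}$. If $\|\hat m-m_z\|^2\le L$, then Cauchy–Schwarz and the two lemmas give
$$Q_{\hat m}(A_\xi)^2\le e^{L/2}Q_{m_z}(A_\xi)\le Ke^{L/2}\Pr_{\rm gen}[A\mid\xi].$$
Take square roots, average over $\xi$ using Jensen's inequality, and add $\delta$.

(b) Let $I_t$ indicate that $q^\theta$ offers two tokens at step $t$. Its conditional mean given the past is $\theta G_t$. Hence
$$\mathbb E\exp\Big(-\sum_tI_t+(1-e^{-1})\,\theta\,G_q(y)\Big)\le1.$$
If $\sum_tI_t<H$ and $\theta G_q(y)\ge4H$, the exponent exceeds $H$. This event therefore has probability at most $e^{-H}$. Also $q^\theta(y)=2^{-\sum_tI_t}$, and $q^\theta$ is independent of the key. Reliability thus bounds the probability of rejection with $\sum_tI_t\ge H$ by $\beta$. $\square$

## Appendix B: Single Seeds and Deterministic Decoders

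*Proof of Theorem 4.3.* At each position, independently choose a uniform matching of $N$ pairs. Query $i$ offers the $i$-th pair at every position. At position $t$, let $X(v)$ be $1$ if $v$ won its match, $-1$ if it lost, and $0$ if it was unmatched.

To generate $y_t$, draw two independent tokens $a,b$ from $q_t$. If they coincide, output that token. Otherwise let $I$ indicate that $a$ and $b$ were not matched to each other, and output $a$ with probability
$$\tfrac12+\tfrac14X(a)-\tfrac14I\,X(b).$$
This lies in $[0,1]$, and exchanging $a$ and $b$ gives the complementary probability.

Condition on $\xi'$, on all earlier steps and on $a\ne b$. The permutation, matching and decoder coins at position $t$ are independent of this information. Let $d(x)$ be the winning probability minus the losing probability of label $x$ against a uniformly random other label. Given $\pi_t(a)=x$, we have $\mathbb EX(a)=(2N/V)\,d(x)$. We also have $\mathbb E[IX(b)]=0$, because when $b$ has an opponent other than $a$, their two labels are exchangeable. Therefore
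$$\Pr[y_t=a,\ \pi_t(a)=x]=\frac1{2V}\Big(1+\frac NV\,d(x)\Big).$$
A genuine response to $q^{N/V}$ gives the same value for this unordered pair. When $a=b$, the label is uniform in both experiments. Induction on $t$ proves that the laws agree. Finally, $\sum_xd(x)=0$, so each candidate is chosen with probability $1/2$ and $y$ has law $q$. $\square$

*Proof of Theorem 4.4.* Some seed always matches $F$, since both signs of an added cell have been seen in matching responses. Each seed survives each addition with probability $1/2$. Hence $r$ additions occur with probability at most $K2^{-r}\le\delta/2$.

In each round, fix the smallest seed matching $F$. By a union bound, with probability at least $1-\delta/2$ it is drawn at least once for every menu of that round, in all rounds. The returned table then agrees with this seed on all covered cells. At most $(2h+1)r$ positions are uncovered, and each contributes $1$ to the squared error. $\square$

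## Appendix C: Finding a Separating Menu

In Appendices C and D, $n$ is sufficiently large and "w.o.p." means except with negligible probability. We take union bounds over polynomially many such events without comment. If $X$ has independent coordinates in $[-1,1]$ and $f$ is fixed, Hoeffding's inequality gives
$$|\langle f,X-\mathbb EX\rangle|\le s|f|\quad\text{w.o.p.},\qquad s=\ln n.\tag{2}$$

Put $\ell=\lceil10C/\eta\rceil$ and $\Lambda=n^{\eta/10}$, and fix an even integer $D\ge8\ell^2(C+1)/\eta$. Then $\ell\ge10$, $\Lambda^\ell\ge n^C$ and $k^{1/D}\le n^{\eta/(8\ell^2)}$. Implied constants may depend on $D$.

A *fractional menu* $\nu$ gives the cells on $J$ nonnegative weights, summing to at most $1$ at each position. We identify a menu with its indicator. Define
$$|f|_\nu^2=\sum_c\nu(c)f(c)^2,\qquad R(\nu)=\Big(\sum_\alpha\omega_\alpha|\mu_\alpha|_\nu^D\Big)^{1/D}.$$
The component $*$ with the largest term in this sum is called *dominant*. It satisfies
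$$|\mu_*|_\nu\ge\omega_*^{1/D}|\mu_*|_\nu\ge k^{-1/D}R(\nu).\tag{3}$$

For cells at distinct positions, let $\Phi(c_1,\dots,c_D)=\sum_\alpha\omega_\alpha\prod_j\mu_\alpha(c_j)$. Set $\Phi=0$ on all other tuples. For distinct positions, $\Phi$ is the mean of the observable product $\prod_jX(c_j)$. So in polynomial time we obtain, w.o.p., an estimate $\hat\Phi$ with entrywise error at most $n^{-D}$. The triangle inequality gives, for every fractional menu,
$$\Big(\sum_{c_1,\dots,c_D}\hat\Phi(c_1,\dots,c_D)^2\prod_j\nu(c_j)\Big)^{1/2}\le R(\nu)^D+1.\tag{4}$$

**Fact C.1.** *For vectors $x^1,\dots,x^D$, let $P(x^1,\dots,x^D)$ be the sum of $\prod_jx^j(c_j)$ over pairwise distinct indices. Let $S_j=\sum_cx^j(c)$.*

*(a) $|P|=O\big(\prod_j(|S_j|+|x^j|)\big)$.*

*(b) If $|x^j|\le\rho$ and $|S_j-b|\le\rho$ for all $j$, then $P\ge b^D/2-O(\rho^D)$.*

*Proof.* By inclusion–exclusion, $P$ is a linear combination, over partitions of $[D]$, of the products $\prod_{\text{blocks }I}\sum_c\prod_{j\in I}x^j(c)$. The coefficients depend only on the partition, and the partition into singletons has coefficient $1$. A block of size at least two contributes at most $\prod_{j\in I}|x^j|$ in absolute value. This proves (a). In (b) it gives
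$$|P-b^D|=O\big(\rho(|b|+\rho)^{D-1}\big)\le b^D/2+O(\rho^D).\qquad\square$$

### C.1 Searching for the menu

Given $\nu$ and a tuple $S$ of $j\le D$ cells, define
$$W(S)=\sum_{c_{j+1},\dots,c_D}\hat\Phi(S,c_{j+1},\dots,c_D)^2\prod_{i>j}\nu(c_i).$$
For $j<D$, put $W_t(S)=\sum_{c\in\mathcal C_t}\nu(c)W(S,c)$, so that $\sum_tW_t(S)=W(S)$. Define the updated fractional menu
$$\nu_S(c)=\nu(c)\,W(S,c)/W_t(S)\qquad(c\in\mathcal C_t),$$
leaving position $t$ unchanged if $W_t(S)=0$. The next lemma shows that if an unknown menu is much better than $\nu$, some update raises the weight of a substantial part of it.

**Lemma C.2.** *Suppose $R(\nu)\le n^{\eta/3}$. Let $M$ be a menu with $R(M)\ge n^{\eta/2}$ and $\nu\ge n^{-C}$ on $M$. Then there are a tuple $S$ and a menu $M'\subseteq M$ such that $\nu_S>\Lambda\nu$ on $M'$ and $R(M')\ge n^{-\eta/(4\ell)}R(M)$.*

*Proof.* Write $R=R(M)$, let $*$ be dominant for $M$, and restrict all tables to $M$. Call $c\in M\cap\mathcal C_t$ a *jump* for $S$ if $W(S,c)>\Lambda W_t(S)$. Let $M_S$ be the set of jumps, so that $\nu_S>\Lambda\nu$ on $M_S$.

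Put $\kappa=n^{-\eta/(4\ell)}$. If some $S$ has $|\mu_*|_{M_S}^2\ge\kappa|\mu_*|^2$, then (3) gives $R(M_S)\ge\kappa^{1/2}k^{-1/D}R\ge\kappa R$, and we are done. Suppose there is no such $S$. We derive contradictory bounds on
$$Z=\sum_{c\in M^D}\hat\Phi(c)\prod_j\mu_*(c_j).$$

Apply Fact C.1(b) to $D$ copies of the entrywise product $\mu_\alpha\mu_*$, with $b=\langle\mu_\alpha,\mu_*\rangle$ and $\rho=|\mu_\alpha|$. Averaging over $\alpha$ and allowing for the estimation error gives
$$Z\ge\tfrac12\omega_*|\mu_*|^{2D}-O(R^D)-|\mu_*|^D\ge\frac{R^D|\mu_*|^D}{3k}.\tag{5}$$
The last step uses (3) and the fact that $R^D/k$ and $|\mu_*|^D/k$ tend to infinity.

For the upper bound, the *pattern* of $c\in M^D$ is the set $I$ of indices $j$ for which $c_j$ is a jump for $(c_1,\dots,c_{j-1})$. We bound the contribution of each pattern to $Z$.

*Case $|I|\le D/\ell$.* Since $M$ has at most one cell at each position and $\nu\ge n^{-C}$ on $M$,
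$$\sum_{c\in M\setminus M_S}W(S,c)\le\Lambda W(S),\qquad\sum_{c\in M}W(S,c)\le n^CW(S).$$
Apply these bounds from the last coordinate to the first. The sum of $\hat\Phi^2$ over the pattern is then at most $\Lambda^Dn^{C|I|}W(\varnothing)\le\Lambda^{2D}W(\varnothing)$. By Cauchy–Schwarz and (4), the contribution is at most
$$\Lambda^D(n^{\eta D/3}+1)|\mu_*|^D\le2n^{-\eta D/15}R^D|\mu_*|^D\le2n^{-C-1}R^D|\mu_*|^D.$$

*Case $|I|>D/\ell$.* Summing in the same order and using our supposition, the sum of $\prod_j\mu_*(c_j)^2$ over the pattern is at most $\kappa^{|I|}|\mu_*|^{2D}$. By Cauchy–Schwarz and (4) applied to $M$, the contribution is at most
$$\kappa^{D/(2\ell)}(R^D+1)|\mu_*|^D\le2n^{-C-1}R^D|\mu_*|^D.$$

There are $2^D$ patterns and $k\le n^C$, so these bounds contradict (5). $\square$

**Lemma C.3.** *Under the hypothesis of Lemma 4.5, one can compute in polynomial time a list of menus that w.o.p. contains some $M$ with $R(M)\ge n^{\eta/4}$.*

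*Proof.* Build a tree of depth $\ell$. Its root is uniform on each $\mathcal C_t$, and the children of $\nu$ are all the updates $\nu_S$. The tree has polynomial size, since $\ell$ and $D$ are constants.

By Jensen's inequality, some $\alpha$ has $\omega_\alpha\|\mu_\alpha\|_J^D\ge n^{\eta D}/k$. The menu $M_0$ that maximises $|\mu_\alpha(c)|$ at each position therefore has $R(M_0)\ge n^{3\eta/4}$.

Suppose every node had $R(\nu)\le n^{\eta/3}$. Starting from the root and $M_0$, we could apply Lemma C.2 $\ell$ times, because the value of $R$ on the current menu stays at least $n^{\eta/2}$. We would reach a nonempty menu whose cells have weight greater than $\Lambda^\ell n^{-C}\ge1$, which is impossible. So some node has $R(\nu)>n^{\eta/3}$.

For each node $\nu$, list a menu $M$ sampled from $\nu$ independently at each position. For the node just found and its dominant component, a Chernoff bound gives $|\mu_*|_M^2\ge|\mu_*|_\nu^2/2$ w.o.p. By (3), $R(M)\ge k^{-1/D}R(\nu)/\sqrt2\ge n^{\eta/4}$. $\square$

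### C.2 Finding the direction

*Proof of Lemma 4.5.* Put $B=C+D$. For each menu $M$ from Lemma C.3, draw $\lceil n^{B+1}\rceil$ fresh samples $X$. For each sample compute
$$\hat v(c)=\sum_{c_2,\dots,c_D\in M}\hat\Phi(c,c_2,\dots,c_D)\prod_{j\ge2}X(c_j)\qquad(c\in M),$$
and list $(M,u)$ with $u=\hat v/|\hat v|$ whenever $\hat v\ne0$. Define $v$ in the same way from $\Phi$. Then $|v-\hat v|\le1$, and for every $f\in\mathbb R^M$,
$$\langle v,f\rangle=\sum_\alpha\omega_\alpha P(\mu_\alpha f,\mu_\alpha X,\dots,\mu_\alpha X),\tag{6}$$
where products of vectors are entrywise.

Fix $M$ with $R=R(M)\ge n^{\eta/4}$, restrict all tables to $M$, and let $*$ be dominant. Since $|\mu_*|\le\sqrt n$, (3) gives $\omega_*\ge n^{-B}$. So w.o.p. one of the samples $X$ comes from $*$. Put $b_\alpha=\langle\mu_\alpha,\mu_*\rangle$ and $\rho_\alpha=s|\mu_\alpha|$. By (2), $|\langle\mu_\alpha,X\rangle-b_\alpha|\le\rho_\alpha$ for all $\alpha$.

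Write $\|x\|_D=(\sum_\alpha\omega_\alpha|x_\alpha|^D)^{1/D}$. By (3),
$$\|b\|_D\ge k^{-1/D}R\,|\mu_*|\ge k^{-2/D}R^2,\qquad\|\rho\|_D=sR=o(\|b\|_D).$$
Taking $f=\mu_*$ in (6), Fact C.1(b) gives $\langle v,\mu_*\rangle\ge\|b\|_D^D/3$. Hence
$$\langle v,u\rangle\ge|v|-2\ge\frac{\|b\|_D^D}{4|\mu_*|}.$$

Now take $f=u$ and put $x_\alpha=\langle u,\mu_\alpha\rangle$. Since $|\mu_\alpha u|\le1$, Fact C.1(a) and Hölder's inequality give
$$\langle v,u\rangle\le O(1)\sum_\alpha\omega_\alpha(|x_\alpha|+1)(|b_\alpha|+2\rho_\alpha)^{D-1}\le O(1)\,(\|x\|_D+1)\,\|b\|_D^{D-1}.$$
Comparing the two bounds yields $\|x\|_D+1=\Omega(k^{-1/D}R)$, and so $\|x\|_D\ge2n^{\eta/8}$. Components of weight below $n^{-B}$ contribute at most $kn^{-B}n^{D/2}\le1$ to $\|x\|_D^D$. Some other component therefore has $|x_\alpha|\ge n^{\eta/8}$. $\square$

## Appendix D: Isolating a Randomised Seed

*Proof of Theorem 4.6.* Fix the key. Any two positions in $\bigcup_iJ_i$ are more than $h$ apart, so every query is a menu.

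**Step 1: each block reflects all distances.** We claim that w.o.p., for all $i$ and all differences $f=m_z-m_{z'}$,
$$\|f\|^2\le s^3\|f\|_{J_i}^2+s^6.\tag{7}$$
Assume $\|f\|^2\ge s^6$, and choose a residue class modulo $h+1$ carrying at least a $1/(h+1)$ fraction of $\|f\|^2$. Within this class, the events $t\in J_i$ are independent and have probability at least $2^{-h-1}/r$. The class's contribution to $\|f\|_{J_i}^2$ is thus a sum of independent terms in $[0,4]$, with mean $\Omega(\|f\|^2/s^2)=\Omega(s^4)$. A Chernoff bound proves (7).

**Step 2: some seed always passes the filter.** We claim that at the start of round $i$, some seed has
$$\mathrm{viol}(m_z)\le\lambda_i-s.\tag{8}$$
By (2), such a seed is kept with probability at least $1/2$. A kept response then costs at most $2K$ queries in expectation, so each round takes polynomial time w.o.p.

The claim holds for $i=1$. In round $i$, a seed with $\mathrm{viol}(m_z)>\lambda_i+2s^2$ is kept with negligible probability, again by (2). So w.o.p. no kept response comes from such a seed. Suppose a test is added, and let $z$ be the seed of the response that supplies its threshold. That response was drawn after $u$ was computed. Applying (2) to all such responses, kept or not, shows that $m_z$ violates the new test by at most $s$. Its violation is now at most $\lambda_i+2s^2\le\lambda_{i+1}-s$, which proves (8).

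**Step 3: the algorithm stops.** When a test is added, every seed satisfies
$$\langle u,Y-m_z\rangle+\langle u,m_z-Y'\rangle\ge s^5.$$
With probability at least $1/2$ over the coin, its violation therefore becomes at least $s^5/2>\lambda_{r+1}$. Violations never decrease. The probability that $r$ tests are added and some seed still satisfies (8) is thus at most $K2^{-r}$, which is negligible. So w.o.p. the algorithm reaches line 5.

**Step 4: the kept seeds are close together.** In round $i$, let $a_z$ be the probability of keeping a response from seed $z$, and let $\bar a_z=a_z/\sum_{z'}a_{z'}$. The filter reads only earlier blocks. Given its seed, a kept response therefore still has independent answers on $J_i$ with means $m_z$. Lemma 4.5 applies with
$$\alpha=(z,z'),\qquad\omega_\alpha=\bar a_z\bar a_{z'},\qquad\mu_\alpha=(m_z-m_{z'})/2.$$
If its hypothesis holds, line 3 w.o.p. draws a pair from the component that the lemma provides. By (2), this pair has $|\langle u,Y-Y'\rangle|\ge2n^{\eta/8}-2s\ge s^5$, and a test is added. In the final round, therefore,
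$$\sum_{z,z'}\bar a_z\bar a_{z'}\|m_z-m_{z'}\|_{J_i}^2<4n^{2\eta}.$$
By (7) and averaging, some seed $z^\circ$ satisfies
$$\sum_z\bar a_z\|m_z-m_{z^\circ}\|^2\le4s^3n^{2\eta}+s^6.\tag{9}$$

**Step 5: every cell is learned.** Querying a cell at position $t$ omits at most two test cells. Replacing their answers by $0$ changes the violation by at most $2$. Each keeping probability thus changes by a factor between $e^{-2}$ and $e^2$. The resulting seed weights $\bar a_z^{(t)}$ satisfy $\bar a_z^{(t)}\le e^4\bar a_z$, and kept responses still cost $O(K)$ queries in expectation.

For $c\in\mathcal C_t$, line 5 estimates $\bar m(c)=\sum_z\bar a_z^{(t)}m_z(c)$. By Jensen's inequality,
$$\max_{c\in\mathcal C_t}(\bar m(c)-m_{z^\circ}(c))^2\le e^4\sum_z\bar a_z\max_{c\in\mathcal C_t}(m_z(c)-m_{z^\circ}(c))^2.$$
Sum over $t$, and use (9) together with $\|\hat m-\bar m\|^2\le1/n$. This gives $\|\hat m-m_{z^\circ}\|^2=O(s^3n^{2\varepsilon/3})\le n^\varepsilon$. $\square$

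## Appendix E: Lower Bounds

Both constructions use one template. Step $t$ has a sign $g_t(v)$ for each token and a sign $T_t(a,b)=-T_t(b,a)$ for each pair. The decoder draws independent candidates $a,b$ from $p_t$ and tosses a fair coin.

- On heads, it outputs $a$ if $g_t(a)=1$, and $b$ otherwise.
- On tails, it outputs $a$ if $a=b$ or $T_t(a,b)=1$, and $b$ otherwise.

The detector uses a set $P_t$, which is a pair or is empty, and is determined by $y_{<t}$. The *score* is $\sigma_t=T_t(y_t,v)$ if $P_t=\{y_t,v\}$, and $\sigma_t=g_t(y_t)$ otherwise. Put $\gamma=1/100$. A binary model with $p(y)\le2^{-n/50}$ has $G_p(y)\ge\gamma n$.

**Lemma E.1.** *If the signs at step $t$ are independent and uniform given the past, then $y_t$ has conditional law $p_t$, and $\sigma_t$ has conditional mean at least $G_t/8$.*

*Proof.* Given the candidates, each is selected with probability $1/2$. This proves the first claim. If $a=b$, the score has mean $0$. If $\{a,b\}=P_t$, it has mean $1$ on tails and $0$ on heads.

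For any other distinct candidates, the mean is $0$ on tails. On heads it is $1/2$ if $a\notin P_t$, and $0$ if $a\in P_t$. At least one of the two equally likely orders has $a\notin P_t$. So the mean is at least $1/8$ given that the candidates differ, and they differ with probability $G_t$. $\square$

*Proof of Theorem 5.1.* For each $(z,t)$, the key contains independent uniform signs, the coin, and two uniform numbers that generate the candidates by inverse transform sampling. The decoder is deterministic and has $h=0$. Let $P_t=\{y_{t-2},y_{t-1}\}$ if $3\mid t$ and these tokens differ, and let $P_t=\varnothing$ otherwise. The detector accepts if $\sum_t\sigma_t\ge\gamma n/16$ for some seed.

Lemma E.1 gives distortion-freeness. With Azuma's inequality, it gives reliability with $\beta=\exp(-\gamma^2n/512)$. A fixed text has independent uniform scores under each seed, so it is accepted with probability at most $K\beta$.

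For each $i\le n/3$, draw a uniform ordered pair of distinct tokens $(a_i,b_i)$. The target writes $a_i$, then $b_i$, and then chooses uniformly between them. Thus $G_q\equiv n/6$.

Let $c_0=\gamma/256$, and allow the attacker $c_0KV^2$ queries. Reveal every seed used, the whole key except the signs $T$, and each sign $T$ that the decoder reads. A response reveals at most one such sign at each position. Except with probability $K\exp(-c_0V^2/3)$, no seed is used more than $2c_0V^2$ times. Fix a seed and split its total score into three parts.

1. The forced tokens are independent of the key, so their scores are independent uniform signs.
2. Each target pair has been revealed with probability at most $2c_0V^2/\binom V2\le8c_0$, independently across positions. The expected number of revealed pairs is at most $\gamma n/96$, and each scores at most $1$.
3. Given the attacker's view and output, the scores on unrevealed pairs are independent uniform signs.

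By Hoeffding's inequality, each part is below $\gamma n/48$ except with probability $e^{-\Omega(n)}$. A union bound over seeds completes the proof, for small enough $c$ and large enough $C_0$. $\square$

*Proof of Theorem 5.2.* Let $d=\lfloor\log n/\log\ell\rfloor$, which tends to infinity. The seeds are the $K=\ell^d\le n$ polynomials of degree below $d$ over $\mathbb F_\ell$. Fix a balanced map $\chi:\mathbb F_\ell\to\{\pm1\}$. For a uniform seed $z$, the signs $\chi(z(j))$, $j\in\mathbb F_\ell$, are uniform and $d$-wise independent.

The scheme is specified by fixed pairs $P_1,\dots,P_n$. Divide $[n]$ into $\ell$ equal intervals indexed by $j$. The key consists of the signs $g_t$, a uniform position $t_j$ in each interval, and uniform signs $\zeta_j$, all independent. The sign of the pair $P_{t_j}$ at step $t_j$ is $\zeta_j\chi(z(j))$. All other signs $T_t$ are fresh coins in each response. The detector accepts if $\sum_j\sigma_{t_j}\ge\gamma\ell/32$ for some seed.

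Given the seed and the positions $t_j$, Lemma E.1 applies. So $y$ has law $p$ and is independent of these positions. If $G_p(y)\ge\gamma n$, Hoeffding's inequality gives $\sum_jG_{t_j}\ge\gamma\ell/2$ except with probability $e^{-\Omega(\ell)}$. Azuma's inequality then gives reliability with error $e^{-\Omega(\ell)}$. A fixed text is accepted with probability at most $Ke^{-\Omega(\ell)}=e^{-\Omega(\ell)}$.

Now choose the pairs $P_t$ independently and uniformly, and let the target be uniform on $P_t$ at each step. Consider an ideal game in which the decoder also replaces the signs $\zeta_j\chi(z(j))$ by fresh coins. By $d$-wise independence, the real and ideal games can be coupled to agree until some response reads more than $d$ of these signs.

The $j$-th sign is read only if the candidates at $t_j$ form the pair $P_{t_j}$. In the ideal game, the whole query phase is independent of $(P_t)$ and $(\zeta_j)$. A given response therefore reads more than $d$ of the signs with probability at most
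$$\binom{\ell}{d+1}\binom n2^{-(d+1)}\le n^{-d}.$$
This remains negligible after a union bound over the queries.

In the ideal game, the attacker's output is independent of $(\zeta_j)$ even after it receives the target. If the output lies in the target's support, its $\ell$ scores under each seed are independent uniform signs. It is accepted with probability at most $Ke^{-\Omega(\ell)}$. Averaging gives fixed pairs $P_t$ for which the attacker's success probability is negligible. $\square$
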